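# Dynamic Search-Optimality in Lists, and List Factoring by Quicksort

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum, Chawla and Kalai showed that an online search tree, if it may be rearranged for free between requests, can keep its search cost within a constant factor of the off-line optimum. We ask what the same freedom is worth in a *list*. There a constant factor is classical, so the question is which constant.

We show that for randomized algorithms in the Partial Cost model the answer is exactly $3/2$. It is exactly $1+\frac1{2d}$ if the off-line algorithm pays $d$ per transposition. Our algorithm is efficient and makes little use of its freedom. Even when charged for its moves, it can be tuned to pay at most $1+\epsilon$ times the search cost of any off-line algorithm, plus $O(1/\epsilon)$ per off-line transposition. This price is independent of the length of the list and optimal up to a constant. Both results come from a list factoring theorem that needs no pairwise property. Its main ingredient is that reversing one edge of an arbitrary tournament changes the output of randomized Quicksort by $O(1)$ transpositions in expectation.

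## 1 Introduction

Move-to-Front is 2-competitive for the list update problem [ST85], and the best published randomized ratio is 1.6 [AvW95]. The lower bound is 1.5 in the Full Cost model [Tei93] and 1.50115 in the Partial Cost model [AGvS01, Amb02]. Blum, Chawla and Kalai [BCK02] studied two other guarantees. For lists they obtained *strong static optimality*, a ratio of $1+\epsilon$ against the best fixed list. For trees they obtained *dynamic search-optimality*, a constant ratio when only the off-line algorithm pays for rotations.

The second notion separates the difficulty of predicting requests from the cost of acting on the prediction. It seems not to have been studied for lists. How much of the competitive ratio of list update is due to prediction alone? And how much must a list move in order to predict optimally?

The standard tool for such questions is list factoring [BM85], which reduces the analysis to two elements. It applies to algorithms with the *pairwise property*: the probability that $x$ precedes $y$ depends only on the requests to $x$ and $y$. But the best two-element algorithms, run side by side, ask for orders that contain cycles. Indeed, no mixture of deterministic algorithms with the pairwise property beats 1.6 [AGvS13]. Our starting point is a result from the theory of ranking, which says that cycles do no harm to expected depths.

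**THEOREM 1.1.** (AILON AND MOHRI [AM08]) *Run Quicksort with random pivots, answering comparisons according to a tournament. The expected number of elements placed ahead of $v$ equals the number of elements that the tournament prefers to $v$.*[^1]

Together with the known solution for two elements, this is enough to answer our first question. It does not answer the second. One changed comparison can send an element to the other side of a pivot, where it may become a pivot itself and displace many others. Our main technical result is that this cascade has constant expected size.

We draw three consequences. First, *any* two-element algorithms, one per pair, can be merged into a list algorithm with exactly their total expected search cost and a constant times their movement. Second, the optimal ratio with free moves is $3/2$, so every lower bound above $3/2$ must charge the online algorithm for moving. If off-line transpositions cost $d$, the optimal ratio is $1+\frac1{2d}$. Third, an efficient algorithm that pays for all its moves has expected total cost at most
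$$(1+\epsilon)\,\mathrm{search}(B)+O(1/\epsilon)\,\mathrm{move}(B)$$
for every off-line algorithm $B$. This extends strong static optimality from fixed lists to changing ones.

The earlier bounds on the ratio with free moves are those inherited from ordinary competitive analysis. These are 1.6 for $d=1$, and a ratio tending to 2.2442 for large $d$ [AJ20] in the paid exchange model [RWS94]. Guarantees like our third were studied for general task systems in [BB00] and for paging in [BBK99]. The general methods of [BB00, DM19] apply to lists of $n$ elements, but they work with all $n!$ states, and their price for an off-line change grows with $n$.

Quicksort on tournaments was analyzed by Ailon, Charikar and Newman [ACN08]. When one of the two tournaments is transitive, our stability bound is known, with constant 2 [AM08]. The idea of fixing the random order once comes from treaps [SA96]. The closest analogue we know is that a random greedy independent set changes by $O(1)$ vertices in expectation per edge update [CHK16].

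[^1]: This is their identity for the bipartite ranking loss, with $\{v\}$ as one of the two classes. The existence of some random list with these expected depths follows from Moon's description of score vectors [Moo63].

## 2 List Factoring without the Pairwise Property

All algorithms start from the same list of $n\ge2$ elements. We use the *Partial Cost* model, in which a request costs the *depth* of the requested element, the number of elements ahead of it. (The *Full Cost* model adds 1 per request.) An algorithm may transpose adjacent elements before each request, but an online algorithm must do so without seeing that request. The adversary is oblivious.

We write $\mathrm{search}(A)$ for the total cost of the requests to $A$, and $\mathrm{move}(A)$ for its number of transpositions. For an integer $d\ge1$, let
$$OPT_d(\sigma)=\min_B\ \big(\mathrm{search}(B)+d\cdot\mathrm{move}(B)\big),$$
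where $B$ ranges over off-line algorithms serving $\sigma$. The usual model also lets the requested element move forward for free. An off-line algorithm can make that move just before the request at the same total cost, so $OPT_1$ is the usual optimum.

For two lists, $\mathrm{dist}(L,L')$ counts the pairs that occur in both lists, in opposite orders. For lists on the same elements this is the number of transpositions needed to turn one into the other. The subsequence of requests to $x$ and $y$ is $\sigma_{xy}$.

### 2.1 Algorithm Merge

In a tournament $T$ on a set $V$, the edge $a\to b$ means that $a$ is preferred to $b$. For $w\in S\subseteq V$, put
$$S^-(w)=\{a\in S:a\to w\},\qquad S^+(w)=\{b\in S:w\to b\}.$$
Given an ordering of $V$, called the *pivot order*, define the list $Q_T(S)$ by
$$Q_T(S)=Q_T(S^-(w)),\ w,\ Q_T(S^+(w)),$$
where $w$ is the first element of $S$ in the pivot order. The list $Q_T(\emptyset)$ is empty.

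Suppose each pair $\{x,y\}$ has an online two-element algorithm $A_{xy}$, started in the initial order of that pair. These algorithms may be randomized and may share their coins. Algorithm Merge does the following.

1. Choose a uniformly random pivot order, independently of the $A_{xy}$, and never change it.
2. Simulate each $A_{xy}$ on $\sigma_{xy}$. Let $T$ have the edge $x\to y$ when $A_{xy}$ has $x$ in front.
3. Whenever $T$ changes, rearrange the list into $Q_T(V)$ with as few transpositions as possible.

Throughout the paper $K=228$. We have not tried to optimize this constant.

**THEOREM 2.1.** *On every request sequence,*
$$E[\mathrm{search}(\mathrm{Merge})]=\sum_{\{x,y\}}E[\mathrm{search}(A_{xy})],\qquad E[\mathrm{move}(\mathrm{Merge})]\le K\sum_{\{x,y\}}E[\mathrm{move}(A_{xy})].$$

The bound on movement rests on the following theorem, proved in Section 4.

**THEOREM 2.2.** *If tournaments $T$ and $T'$ on $V$ differ in one edge, and the same uniformly random pivot order is used for both, then $E[\mathrm{dist}(Q_T(V),Q_{T'}(V))]\le K$.*

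*Proof of Thm 2.1.* Condition on the coins of the $A_{xy}$. The sequence of tournaments is now fixed, and the pivot order is still uniform. The first tournament is transitive, so Quicksort returns the initial list. By Theorem 1.1, the expected cost of a request to $x$ is the number of $y$ with $y\to x$. This is exactly what the algorithms $A_{xy}$ pay together. Each of their transpositions reverses one edge, so Theorem 2.2 and the triangle inequality bound the movement. ∎

## 3 Dynamic Search-Optimality for List Update

### 3.1 Algorithm Tug

We let each pair play a tug of war. On two elements this rule is not new. It is essentially the linear rule for two experts analyzed in [BB00], and the case $d=1$ underlies the list update posets of [AvW96, AGvS01].

1. Let $D=2d$, and choose $\theta$ uniformly from $\{1,\dots,D\}$.
2. For each pair with $x$ initially ahead of $y$, keep a counter $k_{xy}$, starting at 0.
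3. A request to $y$ raises $k_{xy}$ by 1, unless it equals $D$. A request to $x$ lowers it by 1, unless it equals 0.
4. Let $A_{xy}$ keep $y$ in front exactly when $k_{xy}\ge\theta$, and run Merge.

A request takes $n-1$ counter updates and one run of Quicksort, which makes $O(n\log n)$ expected comparisons on any tournament [AM08].

**THEOREM 3.1.** *On every request sequence $\sigma$,*
$$E[\mathrm{search}(\mathrm{Tug})]\le\Big(1+\frac1{2d}\Big)OPT_d(\sigma),\qquad E[\mathrm{move}(\mathrm{Tug})]\le\frac Kd\,OPT_d(\sigma).$$
*Conversely, for every $n\ge2$, if an online algorithm has expected search cost at most $c\cdot OPT_d(\sigma)+b$ for all $\sigma$, then $c\ge1+\frac1{2d}$.*

**LEMMA 3.1.** *On a list of two elements,*
$$\Big(1+\frac1D\Big)(OPT_d-d)\le E[\mathrm{search}(A_{xy})]\le\Big(1+\frac1D\Big)OPT_d,$$
*and $E[\mathrm{move}(A_{xy})]\le OPT_d/d$.*

*Proof.* Suppose the counter has made $j$ downward steps and now equals $k$. Let $w_x$ be the least off-line cost of serving the requests so far and then having $x$ in front, and define $w_y$ likewise. Initially $(w_x,w_y)=(0,d)$. A request to $y$ replaces $w_x$ by $\min(w_x+1,w_y+d)$ and leaves $w_y$ unchanged. A request to $x$ acts symmetrically. By induction $w_x=j+k$ and $w_y=j+d$, so
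$$OPT_d=j+\min(k,d).$$

When the counter equals $i$, element $y$ is in front with probability $i/D$. So in expectation a step from $i$ to $i+1$ costs $1-i/D$, the reverse step costs $(i+1)/D$, and a request that leaves the counter alone costs nothing. Pairing opposite steps, as in [BCK02], gives
$$E[\mathrm{search}(A_{xy})]=\Big(1+\frac1D\Big)j+\sum_{i=0}^{k-1}\Big(1-\frac iD\Big).$$
The last sum is nonnegative, at most $k$, and at most $(D+1)/2=(1+1/D)d$. This proves both bounds on the search cost.

Each of the $2j+k$ steps causes a transposition with probability $1/D$. Since $k\le2\min(k,d)$, the expected movement is at most $OPT_d/d$. ∎

*Proof of Thm 3.1.* The search cost and the transpositions of an off-line algorithm split among the pairs, so $\sum_{\{x,y\}}OPT_d(\sigma_{xy})\le OPT_d(\sigma)$. The upper bounds follow from Lemma 3.1 and Theorem 2.1.

For the lower bound, make $m$ requests, each chosen by a fair coin from the first two elements of the initial list. Every online algorithm pays at least $m/2$ in expectation, and $A_{xy}$ pays exactly $m/2$. By Lemma 3.1,
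$$E[OPT_d]\le\frac{m}{2(1+1/D)}+d.$$
Letting $m\to\infty$ gives $c\ge1+1/D$. ∎

In the Full Cost model every search cost grows by $m$. The upper bounds therefore remain true, and the same random sequence gives the lower bound $1+\frac1{6d+2}$.

### 3.2 Between static and dynamic optimality

We now charge the online algorithm for every transposition.

**COROLLARY 3.1.** *Let $0<\epsilon\le1$ and $d=\lceil(K+1)/\epsilon\rceil$. For every request sequence and every off-line algorithm $B$,*
$$E[\mathrm{search}(\mathrm{Tug})+\mathrm{move}(\mathrm{Tug})]\le(1+\epsilon)\,\mathrm{search}(B)+O(1/\epsilon)\,\mathrm{move}(B).$$
*No online algorithm can reduce the coefficient of $\mathrm{move}(B)$ below $\frac1{2\epsilon}-1$, even with free moves and an additive constant.*

*Proof.* By Theorem 3.1 the left side is at most $(1+\epsilon)OPT_d$, and $OPT_d\le\mathrm{search}(B)+d\cdot\mathrm{move}(B)$. Conversely, suppose an algorithm achieves a coefficient $c\ge0$, and let $d'=\lfloor c\rfloor+1$. Its search cost has ratio at most $1+\epsilon$ against $OPT_{d'}$. Hence $\epsilon\ge\frac1{2d'}\ge\frac1{2(c+1)}$. ∎

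Taking $B$ to move once, from the initial list $L_0$ to the best static list $L^*$, gives strong static optimality. The additive term is $O(\mathrm{dist}(L_0,L^*)/\epsilon)$, which is never worse in order than the $O(n^2/\epsilon)$ of [BCK02].

## 4 Stability of Quicksort

In this section we prove Theorem 2.2. A reversed edge matters only when one endpoint is the pivot and the other lies in the same subproblem. The second endpoint is then deleted from one side and inserted into the other. So most of the work is to bound the effect of deleting one element on the order of the rest.

Until Section 4.3 the tournament is fixed, and we write $Q$ for $Q_T$. We will often condition on the first pivot of a set. The pivot order on its other elements then remains uniform.

### 4.1 Following one element

Fix $v\in V$. A *cell* is a subset of $V$ that contains $v$, or the empty set. For a cell $U$ and $w\in U$, let $U_v[w]$ be the subproblem containing $v$ after pivoting on $w$:
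$$U_v[w]=\begin{cases}U^-(w)&\text{if }v\to w,\\ U^+(w)&\text{if }w\to v,\\ \emptyset&\text{if }w=v.\end{cases}$$
All our functions on cells are zero on $\emptyset$. For such a function $f$, define
$$\Delta_vf(U)=\sum_{w\in U}\big(f(U)-f(U_v[w])\big).$$

Let $(S_t)_{t\ge0}$ be the continuous-time Markov chain that starts at a cell $S$ and, in state $U$, jumps to $U_v[w]$ at rate 1 for each $w\in U$. The sets $S_t$ decrease and eventually become empty.

**OBSERVATION 4.1.** $f(S)=E\int_0^\infty\Delta_vf(S_t)\,dt$.

*Proof.* Use induction on $|S|$, the empty case being trivial. The chain stays at $S$ for expected time $1/|S|$ and then jumps to $S_v[w]$ for a uniform $w$. So the right side is $\frac1{|S|}\big(\Delta_vf(S)+\sum_wf(S_v[w])\big)=f(S)$. ∎

For a nonempty cell $U$, let $s=s(U)=|U|$ and $r=r(U)=|U^+(v)|$. Let $e=e(U)$ be the number of edges from $U^+(v)$ to $U^-(v)$. Then
$$\sum_{a\in U^+(v)}|U^+(a)|=\binom r2+e.\tag{4.1}$$
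Put
$$H(U)=2r+\binom r2+e.$$
Notice that $H$ cannot increase when the cell shrinks. The next lemma includes a proof of Theorem 1.1, because we need the identity behind it.

**LEMMA 4.1.** *The expected number of elements behind $v$ in $Q(S)$ is*
$$r(S)=E\int_0^\infty H(S_t)\,dt.$$

*Proof.* We count the elements of $U^+(v)$ that each pivot removes from the cell. The pivot $v$ removes all $r$. A pivot $w\in U^-(v)$ removes those that point to $w$, for a total of $e$. A pivot $w\in U^+(v)$ removes itself and those it points to, for a total of $r+\binom r2$. Thus $\Delta_vr=H$.

Let $f(U)$ be the expected number of elements behind $v$ in $Q(U)$. Conditioning on the first pivot,
$$s\,f(U)=r+\sum_{w\in U^+(v)}\big(1+|U^+(w)|\big)+\sum_{w\in U}f(U_v[w]).$$
By (4.1), $\Delta_vf=H$ as well. Apply Observation 4.1 to $f$ and to $r$. ∎

**LEMMA 4.2.** *From any starting cell $S$, we have $E\int_0^\infty|S_t|^2dt\le4|S|$, and $E|S_t|\le4/t$ for all $t>0$.*

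*Proof.* Let $U$ be nonempty and put $l=|U^-(v)|=s-1-r$. As above, the pivots in $U^+(v)$ remove at least $r(r+1)/2$ elements in total. Symmetrically, those in $U^-(v)$ remove at least $l(l+1)/2$. The pivot $v$ removes $s$. Hence
$$\Delta_vs(U)\ge s+\frac{(s-1)^2}4+\frac{s-1}2\ge\frac{s^2}4,$$
and Observation 4.1 gives the first claim.

For nonempty $S$, the function $\mu(t)=E|S_t|$ is positive and satisfies $\mu'(t)=-E[\Delta_vs(S_t)]\le-\mu(t)^2/4$. So $(1/\mu)'\ge1/4$, which gives the second claim. ∎

### 4.2 Deleting an element

For $v\in U$, let
$$Z_v(U)=E[\mathrm{dist}(Q(U),Q(U-v))].$$
Only pairs not involving $v$ are counted here.

**THEOREM 4.1.** $Z_v(S)\le113\min\big(|S^-(v)|,|S^+(v)|\big)$.

We first prove two crude bounds and then feed them back into the recursion. Write $Y_v=\Delta_vZ_v$. Number the elements of $V$ in an arbitrary fixed way. For $a\in U^+(v)$, let $U_{\le a}$ consist of $U^-(v)$ and the elements of $U^+(v)$ numbered no higher than $a$. Define
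$$F(U)=\sum_{a\in U^+(v)}Z_a(U_{\le a}).$$

**LEMMA 4.3.** *For every $v$ and every set $U$ containing $v$:*

*(a) $Z_v(U)\le2s$;*

*(b) $Y_v(U)\le\binom r2+e+F(U)$;*

*(c) $Y_v(U)\le3rs$.*

*Proof.* If the first pivot of $U$ is $w\ne v$, it is also the first pivot of $U-v$. The two outputs then differ only on the side of $w$ that contains $v$, and their expected distance is $Z_v(U_v[w])$. So $Y_v(U)$ is precisely the expected distance given that the first pivot is $v$. With $P=U^-(v)$ and $R=U^+(v)$, this says
$$Y_v(U)=E\big[\mathrm{dist}\big(Q(P)\,Q(R),\ Q(P\cup R)\big)\big],$$
where $Q(P)\,Q(R)$ is the concatenation. In particular $Y_v(U)\le s^2/2$, and (a) follows from Observation 4.1 and Lemma 4.2.

For (b) we consider three kinds of pairs.

- Pairs inside $R$ contribute at most $\binom r2$.
- A pair $a\in R$, $b\in P$ contributes when $a$ is ahead of $b$ in $Q(P\cup R)$. To count such pairs, add up over $a\in R$ the number of elements behind $a$, and subtract $\binom r2$. By Lemma 4.1 and (4.1), the expectation is $e$.
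- For pairs inside $P$, pass from $P$ to $P\cup R$ by adding the elements of $R$ in increasing order. Adding $a$ reverses at most $Z_a(U_{\le a})$ of these pairs in expectation. So they contribute at most $F(U)$.

Finally, $\binom r2+e\le rs$ by (4.1), and $F(U)\le2rs$ by (a). This gives (c). ∎

The next lemma compares the process that follows $a$ with the process that follows $v$. The two take the same step whenever the pivot is preferred to both elements. The remaining pivots can be charged to $H$.

**LEMMA 4.4.** $\Delta_vF(U)\le7\,|U|\,H(U)$.

*Proof.* For each $a$ with $v\to a$, let $f_a(U)=Z_a(U_{\le a})$ if $a\in U$, and $f_a(U)=0$ otherwise. Then $F=\sum_af_a$, and $\Delta_vf_a(U)=0$ if $a\notin U$.

Fix $a\in U^+(v)$. Put $W=U_{\le a}$ and $G=U^-(v)\cap U^-(a)$, so that $G\subseteq W$. For $w\in G$, the cell $U_v[w]=U^+(w)$ contains $a$, and
$$(U_v[w])_{\le a}=W\cap U^+(w)=W_a[w].$$
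Thus $f_a(U_v[w])=Z_a(W_a[w])$ for $w\in G$. Since $f_a\ge0$,
$$\begin{aligned}
\Delta_vf_a(U)&\le s\,Z_a(W)-\sum_{w\in G}Z_a(W_a[w])\\
&=Y_a(W)+|U\setminus W|\,Z_a(W)+\sum_{w\in W\setminus G}Z_a(W_a[w])\\
&\le3s\,|U^+(a)|+2s\,|U\setminus G|.
\end{aligned}$$
The last line uses parts (c) and (a) of Lemma 4.3, with $a$ in place of $v$.

Now $|U\setminus G|=1+r+|U^-(v)\cap U^+(a)|$. Summing over $a\in U^+(v)$ and using (4.1),
$$\Delta_vF(U)\le3s\Big(\binom r2+e\Big)+2s\big(r(r+1)+e\big)=s\Big(7\binom r2+5e+4r\Big)\le7sH(U).\qquad∎$$

*Proof of Thm 4.1.* By Lemma 4.3(b), $Y_v\le H+F$. Observation 4.1 and Lemma 4.1 then give
$$Z_v(S)\le r(S)+\int_0^\infty E[F(S_t)]\,dt.$$
Apply Observation 4.1 and Lemma 4.4 to the chain restarted at time $t$. This gives $E[F(S_t)]\le7\int_t^\infty E[\,|S_\tau|H(S_\tau)]\,d\tau$. Exchanging the order of integration,
$$\int_0^\infty E[F(S_t)]\,dt\le7\int_0^\infty\tau\,E[\,|S_\tau|H(S_\tau)]\,d\tau.$$

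We have $H(S_\tau)\le H(S_{\tau/2})$. Also, by Lemma 4.2, $E[\,|S_\tau|\mid S_{\tau/2}]\le8/\tau$, whatever $S_{\tau/2}$ may be. So the right side is at most
$$56\int_0^\infty E[H(S_{\tau/2})]\,d\tau=112\,r(S),$$
again by Lemma 4.1. Hence $Z_v(S)\le113|S^+(v)|$.

Reversing all edges reverses every output and leaves $Z_v$ unchanged. So the same bound holds with $S^-(v)$. ∎

### 4.3 Reversing an edge

*Proof of Thm 2.2.* Let $T$ have the edge $v\to u$ and $T'$ the edge $u\to v$. We show by induction on $|S|$ that $E[\mathrm{dist}(Q_T(S),Q_{T'}(S))]\le K$ for every $S$ containing $u$ and $v$. On sets that do not contain both, the two outputs agree, and we write $Q$ for either.

Call $w\in S\setminus\{u,v\}$ a *separator* if $v\to w\to u$ or $u\to w\to v$, and let $q$ be the number of separators. Condition on the first pivot. If it is a separator, the outputs are identical. If it is any other element besides $u$ and $v$, then these two go to the same side, and the expected distance is at most $K$ by induction.

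Suppose the first pivot is $u$. Let $P$ and $R$ be the elements of $S\setminus\{u,v\}$ sent ahead of $u$ and behind $u$, respectively. We pass from one output to the other through the four lists
$$Q(P+v)\,u\,Q(R),\qquad Q(P)\,v\,u\,Q(R),\qquad Q(P)\,u\,v\,Q(R),\qquad Q(P)\,u\,Q(R+v).$$
Let $q_1=|\{w\in P:v\to w\}|$ and $q_2=|\{w\in R:w\to v\}|$, so that $q_1+q_2=q$.

In expectation, the first step reverses $q_1$ pairs involving $v$ (Lemma 4.1) and at most $113q_1$ other pairs (Theorem 4.1). The second step reverses one pair. The third, like the first, reverses at most $114q_2$ in expectation. So the expected distance is at most $1+114q$. The case where $v$ is the first pivot is symmetric.

Averaging over the first pivot, the expected distance is at most
$$\frac{(|S|-2-q)K+2(1+114q)}{|S|}=\frac{(|S|-2)K+2}{|S|}\le K.\qquad∎$$

## 5 Limits of Two Simpler Approaches

One might hope to reach the ratio $3/2$ by ordinary list factoring. One might also hope to forget the pairs, maintain only the vector of expected depths as some learning algorithms do [YHKTT11], and round that vector. We show an obstacle to each.

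### 5.1 Keeping the pairwise property

**THEOREM 5.1.** *For $n\ge6$ and any constant $b$, no online algorithm with the pairwise property has expected search cost at most $\frac32OPT_1(\sigma)+b$ for all $\sigma$.*

*Proof.* Suppose $A$ is such an algorithm, and name the elements $1,\dots,n$ in their initial order. Fix $x<y$ and a sequence $\rho$ of requests to these two. Let $\delta(\rho)$ be the probability that $A$ has $y$ ahead of $x$ after $\rho$, minus the corresponding probability $k_{xy}/2$ for the rule $A_{xy}$ with $d=1$. Let $X(\rho)$ be the expected search cost of $A$ on $\rho$ due to this pair, minus that of $A_{xy}$. Then
$$X(\rho x)=X(\rho)+\delta(\rho),\qquad X(\rho y)=X(\rho)-\delta(\rho).$$
The optimum for $\rho$ on the whole list exceeds the two-element optimum by at most $2n$. So our assumption and the first inequality of Lemma 3.1 show that $X$ is bounded above.

Now draw an infinite sequence of independent uniform requests. Along its restriction to a pair, $X$ is a martingale that is bounded above, and so converges almost surely. Hence, almost surely, $\delta\to0$ for every pair. Also, almost surely, the block
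$$6,6,5,5,4,4,3,3,2,2,1,1,\quad5,4,1,6,3,5$$
occurs infinitely often. Fix a sequence with both properties.

The first twelve requests of the block reset all counters among $1,\dots,6$ to zero. After the last six,
$$k_{12}=k_{14}=k_{34}=k_{36}=k_{56}=0,\qquad k_{25}=2,\qquad k_{23}=k_{45}=k_{16}=1.$$
So at the ends of these blocks, with probability tending to 1, algorithm $A$ has 1 ahead of 2 and 4, has 3 ahead of 4 and 6, and has 5 ahead of 6 and 2. Given these six relations, any two of the events "2 ahead of 3", "4 ahead of 5" and "6 ahead of 1" would close a cycle. Yet each of the three has probability tending to $1/2$, a contradiction. ∎

### 5.2 Rounding expected depths

Theorem 2.2 bounds the movement of the list by the movement of the tournament. No rounding that preserves expected depths has a similar bound in terms of those depths alone. The example uses bit reversal, familiar from Wilber's lower bound for trees [Wil89].

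**THEOREM 5.2.** *For $n=2^h$ there are vectors $y_0,\dots,y_n$, each the vector of expected depths of some random list, such that $\sum_t\|y_t-y_{t-1}\|_1\le2n$, but any jointly distributed lists $L_0,\dots,L_n$ with these expected depths satisfy*
$$E\sum_t\mathrm{dist}(L_{t-1},L_t)\ge\frac{n\log_2n}8.$$

*Proof.* Name the elements $0,\dots,n-1$, and let $\bar x$ be $x$ with its $h$ bits reversed. Put
$$y_t(x)=x+\mathbf 1[\bar x<t]-t/n.$$
Each step has $\ell_1$ length less than 2. For $0\le k,t\le n$, and with $x$ uniform in the covariance, define
$$g_t(k)=\sum_{x<k}(y_t(x)-x)=n\,\mathrm{Cov}\big(\mathbf 1[x<k],\mathbf 1[\bar x<t]\big).$$
Both events are decreasing in the bits of $x$. Decreasing events on independent bits are nonnegatively correlated [Har60], so $g_t(k)\ge0$. Moreover $g_t(n)=0$, and $y_t(x)$ is nondecreasing in $x$. Thus $y_t$ is majorized by $(0,\dots,n-1)$, and so is a convex combination of its permutations [Rad52].

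Call a pair $a<b$ *inverted* if $b$ is ahead of $a$. Then $g_t(k)$ is the expected number of inverted pairs in $L_t$ with $a<k\le b$. Summing over $k$ and $t$,
$$E\sum_t\ \sum_{a<b\text{ inverted in }L_t}(b-a)=n\,\mathrm{Cov}(x,\bar x)=\frac{n^2h}8.\tag{5.1}$$

If $2^j$ divides $k$ and $2^{h-j}$ divides $t$, the two events depend on disjoint sets of bits, and $g_t(k)=0$. Take a pair with $2^j\le b-a<2^{j+1}$. The interval $(a,b]$ contains a multiple of $2^j$. So almost surely this pair is not inverted at any time divisible by $2^{h-j}$, including times $0$ and $n$.

Each maximal period during which the pair is inverted therefore contributes less than $2^{j+1}2^{h-j}=2n$ to the sum in (5.1). It also accounts for two transpositions. The expected number of transpositions is thus at least $nh/8$. ∎

## 6 Conclusions and open problems

We have found the exact price of prediction in list update in the Partial Cost model, and shown that optimal prediction requires only $O(OPT_d/d)$ transpositions. Several questions remain. What is the ratio with free moves in the Full Cost model? For $d=1$ our bounds place it between $9/8$ and $3/2$. What is the best constant in Theorem 2.2? Reversing the edge between the two ends of a transitive tournament gives expected distance $2-2/n$, so it lies between 2 and 228. Can Corollary 3.1 be obtained with one counter per element instead of one per pair? Finally, what is the exact ratio of dynamic search-optimality for trees?
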